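# When Can Decentralized Status Update Achieve Near-Optimal Age-of-Information under Correlated and Arbitrary Arrivals?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors that observe one environment generate packets in correlated bursts. For such traffic, Whittle's relaxation no longer determines the optimal age-of-information (AoI). We study the average AoI of $N$ labelled terminals with shared randomness on a reliable collision channel, where sensing an idle channel takes a fraction $\delta$ of a frame.

Suppose first that each terminal is driven by its own $b$-bit state and by fresh noise that may be arbitrarily correlated across terminals. We construct a decentralized protocol which, given the traffic law, is within a factor $1+O(\sqrt\delta+(b\log N/N)^{1/5})$ of the optimal centralized scheduler.

For arbitrary arrivals, fixed $\delta$ and large $N$, we show that the worst-case ratio of decentralized to centralized AoI lies between $\kappa_N-o(1)$ and $(1+O(\sqrt\delta))\kappa_N$. Here $\kappa_N\in[18/17-o(1),\,2]$ is the worst-case ratio of causal to clairvoyant *centralized* scheduling. The upper bound needs no traffic statistics, and the lower bound allows $\sqrt N$ control bits per frame. We do not claim that the protocols are computationally efficient.

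## I. Introduction

A controller that monitors many sensors needs their data to be fresh. The usual measure is the AoI [1],
$$h(t)=t-\mu(t),$$
where $\mu(t)$ is the generation time of the newest packet received. On a shared uplink, a good schedule depends on who holds a fresh packet, and no single terminal knows this.

Jiang, Krishnamachari, Zhou and Niu [2] asked whether a decentralized protocol can nevertheless be universally near-optimal. For independent Bernoulli arrivals they derived a Whittle index and proposed index-prioritized random access (IPRA), in which a terminal contends when its index exceeds a fixed threshold. Their simulations support a positive answer. They left bursty and arbitrary arrival patterns open.

Such patterns change the problem. One event may trigger many sensors, so the channel is congested at some times and empty at others. Whittle's relaxation [3], which justifies a fixed threshold, can then miss the optimum by a constant factor (Remark 1). The optimal scheduler may react to the joint state of all terminals, and collecting that state takes about as long as serving everybody.

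We answer the question for large carrier-sensing networks with reliable links and unweighted AoI.

- **Correlation alone costs nothing in the limit.** Suppose each terminal evolves from its own state of $o(N/\log N)$ bits, under arbitrarily correlated noise of known law. Then decentralized AoI approaches the centralized optimum as $N\to\infty$ and $\delta\to0$, uniformly over the law (Theorem 1). Only a small random *panel* of terminals reports its state.
- **For arbitrary traffic, the worst-case cost is that of not knowing the future.** In the limit $N\to\infty$ followed by $\delta\to0$, one protocol without statistics attains the best centralized competitive ratio (Theorem 2). For some traffic, every protocol with at most $\sqrt N$ control bits per frame loses that same factor against the centralized optimum (Theorem 3).

### A. Related Work

Round robin is asymptotically optimal when arrival rates are fixed and $N$ grows [4]. Sun *et al.* [5] extend the index and IPRA to periodic arrivals and unreliable channels. Kadota and Modiano [6] give constant-factor guarantees for centralized scheduling of independent Bernoulli arrivals. Chen *et al.* [7] treat identical independent sources of rate $\lambda$. They obtain asymptotically optimal random access when $N\lambda<1/e$ and, with carrier sensing, when $N\lambda\to\infty$. Fresh-CSMA [8] imitates a max-weight scheduler. The optimality theorems for Whittle's policy in [9], [10] assume independent arms. None of these results covers arrivals that are correlated across terminals.

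The closest result outside AoI is that of Brown and Zhang [11]. They obtain asymptotically optimal centralized policies from history-dependent prices when the arms are independent given an observed common signal. We assume no such signal. Cetin, Chen and Goldberg [12] apply stochastic gradient methods to adapted processes under general correlation, for one decision maker who sees everything.

We borrow three tools: multiplicative price updates on sampled agents [13], [14], polling by silent mini-slots [15], and the inner-product bound of communication complexity [16].

## II. System Model and Problem Formulation

Terminal $n\in\{1,\dots,N\}$ has a traffic state $X_n(t)$, $t=1,2,\dots$, which determines whether it generates a packet with stamp $t$ at time $t$. It keeps its newest packet and may send it repeatedly. At time $0$, the terminals and the controller hold packets with stamp $0$.

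Let $h_n(t)$ be $t$ minus the largest stamp received from $n$ by time $t$. Let $a_n(t)\le h_n(t)$ be $t$ minus the largest stamp generated by then. The AoI of a policy is
$$\Delta=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{n=1}^N\mathbb E\,h_n(t).$$

### A. Status Update Process

A frame lasts one time unit and succeeds if it overlaps no other frame. We compare three classes of policies, all of which may use a random seed independent of the traffic.

- A *clairvoyant* scheduler knows all traffic in advance.
- A *centralized* scheduler knows the traffic of all terminals up to the present.
- A *decentralized* protocol runs in steps. At the start of a step, each terminal decides whether to transmit, using its label, the time, its own past traffic, the shared seed and the past outcomes. A step lasts $\delta$ if nobody transmits and $1$ otherwise, where $1/\delta$ is an integer. Everybody learns whether the step was idle, a success or a collision. A success also reveals the sender and up to $\sqrt N$ control bits of its choice.

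Our protocols use only the distinction between idle and busy steps. The additional feedback strengthens the converse.

The infima of $\Delta$ over the three classes are $\Delta^{\rm cl}\le\Delta^{\rm cen}\le\Delta^{\rm dec}$. We consider only traffic with $\Delta^{\rm cl}<\infty$. The arguments of [4] give
$$\Delta^{\rm cl}\ge\frac{N+1}2,\qquad \Delta^{\rm dec}\le2\Delta^{\rm cl}.\tag{1}$$
Indeed, at most $j-1$ successful frames start after $t-j$ and end by $t$. Hence the $j$th smallest AoI at a time $t\ge N$ is at least $j$. Round robin with a random phase has $h_n(t)=a_n(t-j)+j$ with $j$ uniform on $\{1,\dots,N\}$, which gives the second inequality.

### B. Correlated Traffic

**Definition 1.** Traffic is *locally driven with $b$-bit states*, $b\ge1$, if each $X_n(t)$ takes at most $2^b$ values and
$$X_n(t)=f_{n,t}\big(X_n(t-1),\xi_t\big).$$
Here the $X_n(0)$ are constants, the maps $f_{n,t}$ are arbitrary, and $\xi_1,\xi_2,\dots$ are independent random elements.

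The same $\xi_t$ drives all terminals, and its law and dimension are unrestricted. Examples include:

- Bernoulli arrivals with any rates and any joint law across terminals, independent over time ($b=1$);
- Markov on/off sources whose bursts are started and stopped by shared events ($b=2$);
- periodic and renewal arrivals with gaps polynomially bounded in $N$ ($b=O(\log N)$).

**Remark 1.** Let all terminals generate a packet simultaneously with probability $1/N$ in each slot. Whittle's relaxation limits only the average number of frames, so it delivers every packet at once and has value $N$. In the actual channel, the $j$th smallest AoI is at least $j+a_1(t-j)$, so $\Delta^{\rm cen}\ge(3N-1)/2$. A constant price therefore cannot certify near-optimality under correlation.

## III. Block Model and Decoupled Problem

Throughout, $\varepsilon$ is smaller than a suitable absolute constant, $1/\varepsilon$ is an integer, and $N\ge\varepsilon^{-4}$. Unless stated otherwise, $O(\cdot)$ hides absolute constants. Put
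$$B=\lceil\varepsilon N\rceil,\qquad \rho=B/N\in[\varepsilon,2\varepsilon],\qquad H=\varepsilon^{-6}.$$

### A. Block Model

Divide time into *blocks* $((k-1)B,kB]$, and group them into *epochs* of $H$ blocks. Within an epoch, number the blocks $1,\dots,H$. The *pattern* $y_n\in\{0,1\}^{H-1}$ records which of the first $H-1$ blocks contain an arrival at $n$. A *request* $u_n(k)=1$, made at the end of block $k<H$, asks for one frame in the next block. Define
$$g_k(y,u)=k-\max\big(\{0\}\cup\{i:\ y(i)=u(j)=1\text{ for some }j\in[i,k]\}\big),$$
$$c(y,u)=\frac1H\sum_{k<H}g_k(y,u)\in[0,H].$$

Thus $g_k$ is the AoI in blocks, computed as if the epoch began with fresh data. It omits any silence inherited from earlier epochs. Let $\alpha_n(k)\ge0$ be the distance from block $k$ back to the last block with an arrival at $n$, counting the packet at time $0$. The inherited silence is $r_n(k)=(\alpha_n(k)-k)^+$.

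A *plan* specifies each terminal's requests as a function of the traffic, a public seed and that terminal's private seed. All seeds are independent of each other and of the traffic. For epoch $e$, let
$$C_e=\frac1N\sum_n\mathbb E\,c(y_n,u_n),\qquad R_e=\frac1{NH}\sum_n\sum_{k\le H}\mathbb E\,r_n(k).$$
The term $R_e$ does not depend on the plan. The *value* and the *load* of the plan are
$$V=B\limsup_{E\to\infty}\frac1E\sum_{e\le E}(C_e+R_e),\qquad L_k=\sum_n\Pr\{u_n(k)=1\mid\text{traffic, public seed}\}.$$

A plan is *causal* if $u_n(k)$ uses traffic only up to the end of block $k$. A causal plan is a *panel plan* if it uses the traffic of other terminals only through announcements. These are made at block ends by terminals selected by the public seed. Each reports a fixed number of bits about its own traffic, with at most $\varepsilon B$ bits per block in total.

**Lemma 1.**

(i) Every policy with AoI $\Delta$ induces a plan with $L_k\le B$ and $V\le(1+4\varepsilon)\Delta$. The plan is causal if the policy is centralized or decentralized.

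(ii) Suppose that a plan satisfies, in every epoch,
$$\Pr\{\max_kL_k>(1+7\varepsilon)B\}\le1/H.\tag{2}$$
Then some clairvoyant policy has AoI at most $(1+O(\varepsilon))V$. If the plan is causal, the policy can be centralized. If it is a panel plan and $\delta\le\varepsilon^2$, the policy can be decentralized and collision-free.

*Proof:* See Appendix A. ∎

### B. Decoupled Model with a Random Price

Assume locally driven traffic and fix an epoch. Let $Z_n(k)$ consist of $y_n(k)$ and the state of $n$ at the end of block $k$. It takes $b+1$ bits. For a set $S$ of terminals, an *$S$-price* is a sequence $p=(p_k)_{k<H}$ in which $p_k>0$ is a function of $Z_S(1),\dots,Z_S(k)$. The decoupled problem of terminal $n$ is
$$\min_u\ \mathbb E\Big[c(y_n,u)+\sum_kp_ku(k)\Big].\tag{3}$$
The minimum is over all causal randomized rules that see the **whole network**.

**Lemma 2.** Problem (3) has a minimizer $u^n[p]$ whose $k$th request depends only on $Z_{S\cup\{n\}}(1),\dots,Z_{S\cup\{n\}}(k)$ and is zero whenever $p_k>H$.

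*Proof:* Put $S'=S\cup\{n\}$. Let $\mathcal F_k$ contain all traffic up to the end of block $k$ and the rule's seed. Let $F_{H-1}(u)$ be the expression inside the expectation in (3), and define backwards
$$F_k(u(1),\dots,u(k))=\mathbb E\Big[\min_{u(k+1)}F_{k+1}\ \Big|\ \mathcal F_k\Big].$$
Choosing $u(k)$ to minimize $F_k$ at each stage is optimal.

By Definition 1, $Z_{S'}(k+1)$ is a function of $Z_{S'}(k)$ and of noise independent of $\mathcal F_k$. By induction, $F_k$ depends on the traffic only through $Z_{S'}(1),\dots,Z_{S'}(k)$.

Finally, changing $u(k)$ from $0$ to $1$ raises $F_{H-1}$ by at least $p_k-H$. Minima and conditional expectations preserve this inequality down to $F_k$. ∎

**Remark 2.** Terminals outside $S'$ may be strongly correlated with those inside. Lemma 2 uses only the fact that their past does not improve the forecast of $S'$.

## IV. Panel-Priced Access Policy

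We replace the fixed threshold of IPRA by prices that a random panel generates. Put
$$\Lambda=\log(2H^2/\varepsilon),\qquad K=\lceil\Lambda/\varepsilon^3\rceil.$$
Draw $n_1,\dots,n_K$ independently and uniformly from $\{1,\dots,N\}$, using the public seed. In each epoch define
$$p^1_k=\varepsilon/H,\qquad v^j=u^{n_j}[p^j],\qquad p^{j+1}_k=p^j_k\big(1+\varepsilon(v^j(k)-\rho)\big).\tag{4}$$
By Lemma 2 and induction, $p^j$ is an $\{n_1,\dots,n_{j-1}\}$-price. The requests $v^j$ are virtual: every terminal computes them from the traffic law and the announcements.

**Algorithm 1: Panel-Priced Access (PPA).** At the start of an epoch, terminal $n$ privately draws $J_n$ uniformly from $\{1,\dots,K\}$. At the end of each block $k<H$:

1. *Announcement.* The panel members send $Z_{n_j}(k)$ in turn, using a frame for a one and silence for a zero.
2. *Pricing.* Every terminal evaluates (4) for block $k$.
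3. *Request.* Terminal $n$ follows $u^n[p^{J_n}]$.
4. *Transmission.* Requests are served by silent polling, with the safeguards in Appendix A.

**Theorem 1.** There is an absolute constant $C$ with the following property. For all $N\ge2$, all $\delta$ and all locally driven traffic with $b$-bit states, some collision-free decentralized protocol, depending on the traffic law, has
$$\Delta\le\Big(1+C\sqrt\delta+C\Big(\frac{b\log N}{N}\Big)^{1/5}\Big)\Delta^{\rm cen}.$$

*Proof:* Lemma 2 compares each local response with the decisions of any centralized scheduler. The price terms in this comparison telescope, and the upper bound on prices controls the load. See Appendix B. ∎

**Remark 3.** At accuracy $\varepsilon$, the panel has $O(\varepsilon^{-3}\log(1/\varepsilon))$ members, whatever the size and correlation structure of the network. The case $b=1$ includes the model of [2], uniformly over the arrival rates. The theorem makes no claim about IPRA itself.

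## V. Arbitrary Arrival Patterns

Now let $X_n(t)$ be the arrival indicator, and allow any joint law over terminals and time. Deterministic sequences are included. Taking suprema over all such traffic, define
$$\kappa_N=\sup\frac{\Delta^{\rm cen}}{\Delta^{\rm cl}},\qquad \Gamma_N(\delta)=\sup\frac{\Delta^{\rm dec}}{\Delta^{\rm cen}}.$$
The first ratio measures the cost of not knowing the future. The second measures the cost of not seeing the other terminals.

**Theorem 2.** There is an absolute constant $C$ such that, for every $\delta$ and all $N\ge N_0(\delta)$, one collision-free decentralized protocol, depending only on $N$ and $\delta$, satisfies
$$\Delta\le(1+C\sqrt\delta)\,\kappa_N\,\Delta^{\rm cl}$$
for all traffic.

*Proof:* The terminals simulate an optimally competitive scheduler on a network made of copies of the panel. See Appendix C. ∎

No centralized scheduler can guarantee a factor below $\kappa_N$, even if it is told the traffic law.

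**Theorem 3.** For every fixed $\delta$, as $N\to\infty$,
$$\kappa_N-o(1)\le\Gamma_N(\delta)\le(1+C\sqrt\delta)\kappa_N,\qquad \frac{18}{17}-o(1)\le\kappa_N\le2.$$

*Proof:* The upper bounds follow from Theorem 2 and (1). For the first lower bound, we encode future arrivals in earlier ones, so that a centralized scheduler can decode them and the terminals cannot. See Appendix D. ∎

**Remark 4.** The traffic used for this lower bound is artificial. It shows that Theorem 1 cannot be extended to all traffic, however small the fixed mini-slot is.

## VI. Conclusions

On large carrier-sensing channels with short mini-slots, decentralized status update is near-optimal for all locally driven traffic with a known law and states of $o(N/\log N)$ bits. No restriction on correlation is needed. For unrestricted traffic it is not universally near-optimal. In the limit, its worst-case loss equals the centralized loss from not knowing the future.

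We have not determined the limiting value of $\kappa_N$, and we do not claim that the exponent $1/5$ is optimal. The threshold $N_0(\delta)$ is very large, and the dynamic programs in PPA grow exponentially with $K$ and $H$. Practical versions of these protocols remain to be found.

## Appendix A: Proof for Lemma 1

We omit the terminal index and measure time from the start of the epoch. Block numbers $k\le0$ refer to earlier blocks. Set $\alpha=0$ for blocks preceding the first epoch, and $g_H=0$.

**Part (i).** Set $u(k)=1$ if a successful frame of the terminal starts in block $k$. At most $B$ successful frames start in a block, so $L_k\le B$. We give each terminal a private copy of the policy's seed. This changes neither the cost nor the expected number of requests given the traffic.

Let $t$ be an integer in block $k$. If the freshest received packet was generated in block $i\ge1$, then $g_k\le k-i$ and $h(t)\ge(k-1-i)B$. If it was generated before the epoch, then $g_k\le k$ and $h(t)\ge(k-1)B$. In both cases $h(t)\ge(g_k-1)B$. Also,
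$$h(t)\ge a(t)\ge(\alpha(k)-1)B.\tag{5}$$
Since $g_k\le k$, we have $g_k+r(k)\le\max\{g_k,\alpha(k)\}$. Averaging gives $V\le\Delta+B$, and $B\le4\varepsilon\Delta^{\rm cl}$ by (1).

**Part (ii).** *Creating slack.* In each epoch, every terminal privately replaces its requests, with probability $24\varepsilon$, by periodic requests $u^\circ$ of period $\ell=2/\varepsilon$ and uniform phase. For $k>\ell$ and any $u$,
$$g_k(y,u^\circ)\le g_{k-\ell}(y,u)+\ell,$$
because $u^\circ$ has a request among blocks $k-\ell+1,\dots,k$. For $k\le\ell$ we have $g_k\le\ell$. Hence $C_e$ grows by at most $24\varepsilon\ell=48$.

A load of at most $(1+7\varepsilon)B$ becomes at most
$$(1-24\varepsilon)(1+7\varepsilon)B+12\varepsilon B\le(1-5\varepsilon)B.$$
Given the traffic and the public seed, different terminals request independently. By the Chernoff bound, a block with this load has more than $(1-4\varepsilon)B$ requests with probability at most $e^{-\varepsilon^2B/2}\le H^{-2}$. Call an epoch *bad* if some block has that many requests. By (2), an epoch is bad with probability at most $2/H$.

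*Execution.* Each block contains three phases.

1. The announcements take at most $\varepsilon B$ time.
2. A background round robin, continued from block to block, uses $\lceil\varepsilon B\rceil\le2\varepsilon B$ frames.
3. Terminals $1,\dots,N$ take one step each. A terminal transmits if it has a request from the preceding block and its frame fits in the current one. Otherwise it stays silent. This phase is cut off at the end of the block.

Any remaining time is idle. Every terminal can count the steps, so there are no collisions. Silence in the third phase takes at most $N\delta\le\varepsilon B$ time. Therefore all requests are served unless the epoch is bad. A centralized or clairvoyant scheduler omits the announcements and silent steps.

*Bounding the AoI.* Put $M=\varepsilon^{-2}$ and $k'=k-M-1$. The background round robin serves every terminal during blocks $k-M,\dots,k-1$. Thus, for $t$ in block $k$,
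$$h(t)/B\le\alpha(k')+M+2.\tag{6}$$
This also holds trivially in the first $M$ blocks of the first epoch.

For $M+2\le k\le H$, we claim that
$$h(t)/B\le g_{k-2}+3+r(k')+H\,\mathbf 1\{\text{bad}\}.\tag{7}$$
The right side of (6) is at most $k+1+r(k')$. This proves (7) if the epoch is bad or $g_{k-2}=k-2$. In the remaining case, a packet generated in block $k-2-g_{k-2}$ or later was delivered by the end of block $k-1$. Then $h(t)\le(g_{k-2}+3)B$.

For $k\le M+1$, average the inequality $\alpha(k')\le\alpha(k'-i)+i$ over $0\le i<(M+1)/\varepsilon$. All the blocks involved lie in the previous epoch. Therefore
$$\sum_{k\le M+1}(\alpha(k')+M+2)\le\varepsilon\sum_{\text{previous epoch}}\alpha+(M+1)\Big(\frac{M+1}\varepsilon+M+2\Big).$$
The last term is at most $H$. By (5), the long-run average of $B\,\mathbb E\alpha$ over terminals and blocks is at most $\Delta^{\rm cl}+B$. Combining these bounds gives
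$$\Delta\le V+(48+3+2+1)B+\varepsilon(\Delta^{\rm cl}+B)\le V+O(\varepsilon)\Delta^{\rm cl}.$$
Since $\Delta^{\rm cl}\le\Delta$ and $\Delta^{\rm cl}<\infty$, it follows that $\Delta^{\rm cl}\le2V$. Hence $\Delta\le(1+O(\varepsilon))V$. ∎

## Appendix B: Proof for Theorem 1

Take any centralized scheduler, and let $C_e^*$ be the cost of the causal plan given by Lemma 1(i). Fix an epoch.

*Cost.* The rule of terminal $n$ in that plan is a candidate in (3), and the plan has load at most $\rho N$. Hence, for every fixed $S$ and every $S$-price $p$,
$$\frac1N\sum_n\mathbb E\Big[c(y_n,u^n[p])+\sum_kp_k\big(u^n[p](k)-\rho\big)\Big]\le C_e^*.$$
Condition on $n_1,\dots,n_{j-1}$ and apply this to $p^j$. The label $n_j$ is uniform and independent of the earlier labels and of the traffic, so
$$\mathbb E\,c(y_{n_j},v^j)+\mathbb E\sum_kp^j_k\big(v^j(k)-\rho\big)\le C_e^*.\tag{8}$$
By (4), the price terms telescope:
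$$\sum_{j=1}^K\sum_kp_k^j\big(v^j(k)-\rho\big)=\frac1\varepsilon\sum_k\big(p_k^{K+1}-p_k^1\big)\ge-1.$$
Because $J_n$ is uniform, the cost of PPA is the average over $j$ of the first term in (8). Thus
$$C_e\le C_e^*+1/K.\tag{9}$$

*Virtual load.* Fix $k$ and put $\Sigma=\sum_jv^j(k)$. The price rises only when $v^j(k)=1$, which requires $p^j_k\le H$. Hence $p_k^{K+1}\le2H$ and
$$\sum_j\log\big(1+\varepsilon(v^j(k)-\rho)\big)\le\Lambda.$$
We use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, together with $(v-\rho)^2\le v+\rho$ and $\Lambda\le\varepsilon^2K\rho$. This gives $(1-\varepsilon)\Sigma\le(1+2\varepsilon)K\rho$. So, almost surely,
$$\Sigma\le(1+4\varepsilon)K\rho.\tag{10}$$

*Actual load.* Put $m_j=N^{-1}\sum_nu^n[p^j](k)$, so that $L_k=(N/K)\sum_jm_j$. Given the entire traffic and $n_1,\dots,n_{j-1}$, the variable $v^j(k)$ is Bernoulli with mean $m_j$. Only the panel is random here, so correlation in the traffic plays no role. Successive conditioning gives
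$$\mathbb E\exp\Big((1-e^{-\varepsilon})\sum_jm_j-\varepsilon\Sigma\Big)\le1.$$
By Markov's inequality and (10), with probability at least $1-e^{-\Lambda}$,
$$(1-e^{-\varepsilon})\sum_jm_j\le\varepsilon\Sigma+\Lambda\le\varepsilon(1+5\varepsilon)K\rho.$$
Since $1-e^{-\varepsilon}\ge\varepsilon/(1+\varepsilon)$, this implies $L_k\le(1+7\varepsilon)B$. A union bound over $k$ proves (2), because $He^{-\Lambda}\le1/H$.

*Parameters.* PPA is a panel plan when $K(b+1)\le\varepsilon B$. This holds if $N\ge C_1b\,\varepsilon^{-5}\log(1/\varepsilon)$ for a large absolute constant $C_1$. If also $\delta\le\varepsilon^2$, then (9) and Lemma 1 give $\Delta\le(1+O(\varepsilon))\Delta^{\rm cen}$.

Let $x=\max\{\sqrt\delta,(C_1b\log N/N)^{1/5}\}$. If $x$ is small enough, choose $\varepsilon\in[x,2x]$ with $1/\varepsilon$ an integer. Both conditions then hold. Otherwise $x$ exceeds an absolute constant, and round robin suffices by (1). ∎

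## Appendix C: Proof for Theorem 2

We first reduce $\kappa_N$ to a finite problem. Let $Y=(y_1,\dots,y_N)$ be the *profile* of patterns in one epoch. A *one-epoch plan* assigns to every $n$ and $Y$ a distribution of $u_n$, with load at most $B$ in every block. It is causal if the law of the first $k$ requests depends only on the first $k$ symbols of the patterns. Such a plan can be sampled block by block.

The cost of a plan at $Y$ is $N^{-1}\sum_n\mathbb E\,c(y_n,u_n)$. Let $\Phi(Y)$ be the least cost at $Y$. For a law $Q$ of $Y$, put $\Phi(Q)=\mathbb E_Q\Phi(Y)$, and let $\Psi(Q)$ be the least expected cost of a causal one-epoch plan. Define
$$\hat\kappa=\sup_Q\Psi(Q)/\Phi(Q)\ge1.$$

For any traffic, let $Q_e$ be the law of the profile in epoch $e$. Taking the conditional law of the requests given the profile in Lemma 1(i) yields
$$B\limsup_E\frac1E\sum_{e\le E}\big(\Phi(Q_e)+R_e\big)\le(1+4\varepsilon)\Delta^{\rm cl}.\tag{11}$$

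**Lemma 3.** $\Phi\ge1/(8\varepsilon)$ and $|\hat\kappa-\kappa_N|=O(\varepsilon)$.

*Proof:* Given $Q$, define traffic $P_Q$ as follows. Profiles are drawn independently from $Q$ in successive epochs. Terminal $n$ has an arrival at the end of block $k<H$ exactly when $y_n(k)=1$, and always has one at the end of block $H$. Then $R_e=0$.

Earlier epochs are independent of the current profile. A centralized scheduler therefore induces a causal one-epoch plan in each epoch. We extend that plan to all profiles by making no requests once the observed prefix has probability zero. By both parts of Lemma 1, $\Delta^{\rm cen}$ and $\Delta^{\rm cl}$ under $P_Q$ are within factors $1+O(\varepsilon)$ of $B\Psi(Q)$ and $B\Phi(Q)$, respectively. With (1), this gives $\Phi\ge1/(8\varepsilon)$ and $\hat\kappa\le(1+O(\varepsilon))\kappa_N$.

Conversely, for any traffic, execute in epoch $e$ an optimal causal one-epoch plan for $Q_e$. Lemma 1(ii) and (11) give $\Delta^{\rm cen}\le(1+O(\varepsilon))\hat\kappa\Delta^{\rm cl}$. ∎

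*A symmetric competitive plan.* Causal one-epoch plans form a compact convex set, and the cost is linear in the plan. By the minimax theorem, one causal plan has cost at most $\hat\kappa\Phi(Y)$ at **every** $Y$. Average it over all relabellings of the terminals.

The averaged plan has the form $q(u\mid y,\pi)$, where $y$ is the terminal's pattern and $\pi$ is the empirical distribution of the $N$ patterns. The law of its first $k$ requests depends only on the $k$-prefix of $y$ and on the distribution of $k$-prefixes under $\pi$. By symmetry we may also write $\Phi(\pi)$.

*The protocol.* Draw an independent uniform panel $n_1,\dots,n_K$, now with $K=2\cdot4^HH^2\varepsilon^{-4}$. Take $N$ large enough that $K\le\varepsilon B$. Each member announces its arrival bit after every block. Fix weights $\omega_j\le2/K$ that are multiples of $1/N$ and sum to one. Let $\tilde\pi$ place weight $\omega_j$ on $y_{n_j}$, so that $\tilde\pi$ is the empirical distribution of a profile.

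Terminal $n$ follows $q(\cdot\mid y_n,\tilde\pi)$ while its prefix has positive weight under $\tilde\pi$. Afterwards it makes no requests in that epoch. This is a panel plan that does not depend on the traffic law.

*Analysis.* Put $D=\|\tilde\pi-\pi\|_1$. Given the traffic, each $\tilde\pi(y)$ has mean $\pi(y)$ and variance at most $2/K$. Hence
$$\mathbb ED\le2^H\sqrt{2/K}=\varepsilon^2/H.$$
The load is at most $B+ND$, and $\Pr\{D>\varepsilon^2\}\le1/H$. So (2) holds. Given the traffic and the panel, the cost is at most $\hat\kappa\Phi(\tilde\pi)+HD$.

To bound $\Phi(\tilde\pi)$, apply an optimal symmetric plan for $\pi$ to $\tilde\pi$, whose support is contained in that of $\pi$. With $x=D/\varepsilon$, the load is at most $(1+x)B$. Let each terminal cancel all its requests with probability $x/(1+x)$. This restores the load to at most $B$ and shows that
$$\Phi(\tilde\pi)\le\Phi(\pi)+HD+Hx.$$
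Since $\hat\kappa\le3$, we obtain $C_e\le\hat\kappa\Phi(Q_e)+1$. Lemma 1(ii), Lemma 3 and (11) now give
$$\Delta\le(1+O(\varepsilon))\kappa_N\Delta^{\rm cl}$$
whenever $\delta\le\varepsilon^2$. For small $\delta$, choose $\varepsilon\in[\sqrt\delta,2\sqrt\delta]$. For the remaining $\delta$, use round robin. ∎

## Appendix D: Proof for Theorem 3

### A. Lower Bound on $\Gamma_N(\delta)$

Fix $\varepsilon$ and $\delta$, and let $N$ be large. Choose $Q$ with $\Psi(Q)\ge(\hat\kappa-\varepsilon)\Phi(Q)$. We add arrivals to $P_Q$ that encode the next profile.

*The traffic.* Identify profiles with elements of the field $\mathbb F$ of size $2^m$, where $m=N(H-1)$. Split the terminals into two halves and put
$$d=\big\lfloor\lfloor N/2\rfloor(B-1)/m\big\rfloor.$$
For large $N$ we have $dm\ge\varepsilon N^2/3$.

Independently for each epoch after the first, draw $Y\sim Q$. Then draw keys $w,w'\in\mathbb F^d$ uniformly subject to $\langle w,w'\rangle=Y$. Write the bits of $w$ as arrival indicators of the first half of the terminals, at the $B-1$ interior integer times of the last block of the preceding epoch. Write $w'$ in the second half in the same way. The patterns are unchanged, and still $R_e=0$.

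A centralized scheduler knows $Y$ before the epoch begins. Lemma 1(ii) gives
$$\Delta^{\rm cen}\le(1+O(\varepsilon))B\,\Phi(Q).\tag{12}$$

*Transcripts.* Fix a decentralized protocol, extending its rules arbitrarily to all local histories. Fix an epoch after the first. Condition on the seed and on all traffic before that epoch's key block. These are independent of $(Y,w,w')$.

Consider the steps that start in the key block or in blocks $1,\dots,H-1$. Their *transcript* records, for each step and each half, whether zero, one or several terminals transmit. If exactly one does, it also records that terminal's label and control bits. The transcript determines the channel outcomes. There are at most $HB/\delta$ steps, and hence at most $2^{C_2N^{3/2}}$ transcripts, where $C_2$ depends only on $\varepsilon$ and $\delta$.

Fix a profile $Y$ and run the protocol with arbitrary keys, consistent with $Y$ or not. Given the transcript so far, the action of each half depends only on its own key. Therefore the keys that produce a given transcript form a product set $A\subseteq\mathbb F^d\times\mathbb F^d$.

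*The keys are almost useless.* Let $U$ be the uniform law of $(w,w')$. For a nontrivial additive character $\chi$ of $\mathbb F$, the matrix $\chi(\langle w,w'\rangle)$ has orthogonal rows of norm $2^{dm/2}$. Cauchy–Schwarz gives Lindsey's bound [16],
$$\big|\mathbb E_U[\mathbf 1_A\,\chi(\langle w,w'\rangle)]\big|\le2^{-dm/2}.$$
Fourier inversion yields
$$\big|2^mU(A\cap\{\langle w,w'\rangle=Y\})-U(A)\big|\le2^{m-dm/2}.$$
Summed over all transcripts, the right side tends to zero, since $dm\ge\varepsilon N^2/3$. Normalizing the first measure at most doubles the $\ell_1$ distance. So, for large $N$, the joint law of $Y$ and the transcript is within total variation $1/H$ of its law when the keys are uniform and **independent** of $Y$. This holds uniformly over protocols and over the conditioning.

With independent keys, the successful frames induce a causal one-epoch plan, whose expected cost is at least $\Psi(Q)$. The realized cost lies in $[0,H]$ and is determined by $Y$ and the transcript. Under the actual traffic, therefore, $C_e\ge\Psi(Q)-1$. Lemma 1(i) gives
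$$(1+4\varepsilon)\Delta^{\rm dec}\ge B(\Psi(Q)-1).$$
With (12) and Lemma 3, this proves $\Gamma_N(\delta)\ge\kappa_N-O(\varepsilon)$ for all large $N$. Since $\varepsilon$ is arbitrary, the bound follows.

### B. Lower Bound on $\kappa_N$

Take $1/\varepsilon$ divisible by $9$, and put $G=5B/(9\varepsilon)$. Then $G$ is a multiple of $B$, and $G/N\to5/9$. Give the terminals independent stationary renewal arrivals at block ends, with gaps $G$ or $2G$, each of probability $1/2$. The arrival rate is $2/(3G)$, and the time average of $a_n$ is $5G/6-1/2$.

*Clairvoyant scheduling.* In each maximal run of short gaps, pair the gaps from left to right and skip the arrival in the middle of each pair. Request all other arrivals immediately. The skipped fraction is $\sum_{i\ge1}2^{-2i-1}=1/6$. Each terminal therefore requests with probability $5B/(9G)=\varepsilon$ per block, and (2) holds for large $N$ by independence.

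Each skip adds $G^2$ to the accumulated age. Hence $V\le5G/6+G/9$, and
$$\Delta^{\rm cl}\le(1+O(\varepsilon))\frac{17}{18}G.$$

*Centralized scheduling.* Consider any arrival other than a terminal's first. Let $I$ be the next gap, and let $W$ be the delay until that terminal next starts a successful frame. Charge the arrival
$$G\min\{W,I\}+\tfrac32G^2\,\mathbf 1\{W<I\}.$$
The first term is at most the sum of $h_n-a_n$ over this gap. The second assigns $3G^2/2$ to a frame, and no frame is charged twice.

By causality, the event $\{W<G\}$ is independent of $I$. On that event the charge is at least $3G^2/2$. On its complement, the charge is at least $G^2$ if $I=G$, and at least $2G^2$ if $I=2G$. The expected charge is thus at least $3G^2/2$ in both cases.

The channel carries at most one successful frame per unit time. Averaging over terminals and time gives
$$\Delta^{\rm cen}-\Big(\frac{5G}6-\frac12\Big)+\frac{3G^2}{2N}\ge\frac2{3G}\cdot\frac{3G^2}2=G.$$
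Since $G/N\to5/9$, we get $\Delta^{\rm cen}\ge(1-o(1))G$. Letting $N\to\infty$ and then $\varepsilon\to0$ proves $\liminf_N\kappa_N\ge18/17$. ∎
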